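\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\br}{\bm{r}}
\newcommand{\EP}{\mathcal{P}}
\newcommand{\EQ}{\mathcal{Q}}
\newcommand{\Ist}{\mathcal{I}^*}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\PoE}{\mathrm{PoE}}
\newcommand{\Rgo}{R^{\mathrm{go}}}
\newcommand{\Rinf}{R^{\mathrm{go}}_{\infty}}
\newcommand{\Runif}{R^{\mathrm{unif}}}
\newcommand{\eps}{\epsilon}

\title{Minimax Optimal Fixed-Budget Best Arm Identification:\\ General Reward Models and Uniform Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

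\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best arm identification, where an algorithm is judged by the exponent of its error probability, normalized by a complexity measure $H$. Komiyama, Tsuchiya and Honda showed that, for Bernoulli and known-variance Gaussian arms, the minimax rate is the value $\Rinf$ of a game. They asked whether this remains true in wider models, and whether it holds uniformly over instances. We answer both questions. First, one sequence of algorithms attains $\Rinf$ exactly under a countable compactness condition. The condition covers every regular exponential family with arbitrary $H$, and the nonparametric bounded, sub-Gaussian and bounded-moment models with semicontinuous $H$. Without it the formula can fail; for square-integrable densities on an interval we give the corrected formula for every $H$. Second, $\Rinf$ is in general not achievable uniformly, even for Gaussian arms with $H$ the inverse squared gap. For $K$ Gaussian arms, the largest possible ratio between the pointwise and uniform minimax rates is $\Theta(K^2)$.
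\end{abstract}

\section{Introduction}

A forecaster has $K\ge2$ arms and a budget of $T$ draws. Arm $i\in[K]$ produces independent rewards from an unknown distribution $P_i$, with mean $\mu_i$, that belongs to a known class $\EP$. After drawing arms adaptively, the forecaster recommends an arm $J(T)$. For an instance $\bP=(P_1,\dots,P_K)$ with best arms $\Ist(\bP)=\arg\max_i\mu_i$, the probability of error is $\PoE_T(\bP)=\Prob_{\bP}[J(T)\notin\Ist(\bP)]$.

\subsection{Two notions of minimax optimality}

A better error exponent at one instance is generally paid for at another. \citet{KTH} therefore fix a complexity measure $H(\bP)$ and evaluate a sequence of algorithms $\{\pi_T\}$ by
\begin{equation}\label{eq_rate}
R(\{\pi_T\})=\inf_{\bP\in\EP^K}H(\bP)\,e(\bP),
\qquad
e(\bP)=\liminf_{T\to\infty}\frac1T\log\frac1{\PoE_T(\bP)}.
\end{equation}
Let $R^*$ be the supremum of \eqref{eq_rate} over all sequences. Their main result (Theorem~7 there) identifies $R^*$ with the value $\Rinf$ of a game, for Bernoulli arms and for Gaussian arms with known variance. Their algorithm, delayed optimal tracking (DOT), comes within any $\eta>0$ of this value.

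They left two questions about the scope of this theorem. The first (their Appendix~D) is whether it extends to exponential families and to the class of all distributions on a given support. The second (their Section~5) is whether $\Rinf$ is also the optimal value of the uniform rate
\begin{equation}\label{eq_urate}
R'(\{\pi_T\})=\liminf_{T\to\infty}\inf_{\bP\in\EP^K}\frac{H(\bP)}T\log\frac1{\PoE_T(\bP)}.
\end{equation}
We write $\Runif$ for the supremum of \eqref{eq_urate}, so that $\Runif\le R^*$.

\subsection{Contributions}

\begin{itemize}
\item We prove that $R^*=\Rinf$, and that this rate is attained, whenever $H$ satisfies a condition that we call tameness (Theorem~\ref{thm_main}). Every $H$ is tame on a regular exponential family of any dimension. Every semicontinuous $H$ is tame on the usual nonparametric models (Corollary~\ref{cor_examples}).

\item We show that some condition is needed. There is a problem with bounded densities on $[0,1]$ for which $\Rinf\ge1$ and $R^*=0$. For square-integrable densities on $[0,1]$ and arbitrary $H$, the minimax rate is the supremum of $\Rinf$ over the tame minorants of $H$ (Theorem~\ref{thm_arbitrary}).

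\item We show that $\Runif<\Rinf$ for sufficiently many Gaussian arms when $H$ is the inverse squared gap (Theorem~\ref{thm_gap}). For Gaussian arms and every $H$ we prove $\Runif\ge\Rinf/(128K^2)$, and the order $K^2$ is optimal (Theorem~\ref{thm_price}).

\item For Bernoulli and Gaussian arms, we reach a fraction $1-O(\eps)$ of the optimal exponent with a prefactor $\exp(O(K\eps^{-1}\log\eps^{-1}))$ that is free of $T$ (Theorem~\ref{thm_finite}). The bound for DOT has the prefactor $\exp(O(K^2\eps^{-1}\log T))$. The linear dependence on $K$ cannot be improved.
\end{itemize}

In short, the game value governs the pointwise rate in much greater generality than was known, while it determines the uniform rate only up to a factor of order $K^2$.

\subsection{Related work}

Successive rejects \citep{ABM} is rate-optimal up to constants for gap-based complexity measures \citep{CL}. Sharper analyses and variants are given by \citet{WTP} and \citet{KK}, and \citet{KJH} give an anytime algorithm that is minimax optimal up to a constant factor. \citet{Degenne} and \citet{Goldberger} show that the exponent of the best static allocation cannot in general be attained at all instances. \citet{LW} characterize when tracking that allocation forces a zero exponent. For nonparametric models, \citet{BGS} obtain upper and lower bounds on the exponent, which do not match in general. To our knowledge, the exact characterization of \citet{KTH} has not been extended to such models, and \eqref{eq_urate} has not been separated from \eqref{eq_rate}.

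In the fixed-confidence setting, \citet{DS} show that the classical divergence formula can fail in general models and find the correct constant for dominated ones. Their problem has an optimal constant at each instance, whereas ours is a tradeoff among all instances.

Our condition is modelled on the criterion of \citet{DP}, who relate consistent testing to separation by $F_\sigma$ sets. The weak continuity and category arguments in Theorem~\ref{thm_arbitrary} follow that line of work. \citet{ZG} observed that divergence-based tests need regularization on general alphabets. The hard instances in Theorem~\ref{thm_price} use the coset coding of \citet{OW}.

\section{Minimax optimal algorithm}

Let $\EQ$ be the set of all Borel probability measures on $\Real$, and let $\EP\subset\EQ$ be any class of distributions with finite means. Algorithms are Borel measurable, may randomize, and may depend on $T$. We write $D$ for the Kullback--Leibler divergence.

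We allow $H:\EP^K\to[0,\infty]$, and a product $H(\bP)x$ is $\infty$ if either factor is. Thus $H(\bP)=\infty$ asks for nothing at $\bP$. The value $H(\bP)=0$, which is needed only in Theorem~\ref{thm_arbitrary}, asks for an infinite exponent. Terms of weight zero are omitted from weighted sums of divergences, and $\inf\emptyset=\infty$. The proofs are in Appendix~\ref{sec_proofs}.

\subsection{Bound from oracle algorithms}

An $N$-batch oracle receives $\bQ_1,\dots,\bQ_N\in\EQ^K$. It chooses for batch $a$ a probability vector $\br_a=\br_a(\bQ_1,\dots,\bQ_a)$ on the arms, and it recommends $J=J(\bQ_1,\dots,\bQ_N)$. Following \citet{KTH}, set
\[
\Rgo_N=\sup_{\br_1,\dots,\br_N,J}\ \inf_{\bQ_1,\dots,\bQ_N}\ \inf_{\bP:J\notin\Ist(\bP)}
\frac{H(\bP)}N\sum_{a,i}r_{a,i}D(Q_{a,i}\Vert P_i),
\qquad \Rinf=\lim_{N\to\infty}\Rgo_N .
\]
Lemma~\ref{lem_value} shows that the limit always exists. For Bernoulli and Gaussian arms, restricting $Q_{a,i}$ to the same family gives the same values. Indeed, if $Q$ has finite divergence from some member of the family, then replacing $Q$ by the member with the same mean increases none of the divergences.

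\begin{thm}[PoE bound; \citealp{KTH}]\label{thm_lower}
For every $\EP$, $H$ and $N$, we have $R^*\le\Rgo_N$.
\end{thm}

We include a short proof that covers the present conventions.

\subsection{A game with one arm per block}

The \emph{block game} has $B$ steps. In step $b$ the forecaster names an arm $i_b$, and an adversary replies with some $Q_b\in\EQ$. The forecaster then recommends an arm $j$. The value is
\[
V_B=\max_{i_1}\inf_{Q_1}\cdots\max_{i_B}\inf_{Q_B}\ \max_j\ \inf_{\bP:j\notin\Ist(\bP)}H(\bP)\sum_{b=1}^BD(Q_b\Vert P_{i_b}).
\]
The maxima are over finite sets, so the forecaster has an optimal strategy.

\begin{lem}[Value of the block game]\label{lem_value}
The limit $\Rinf$ exists and equals $\inf_N\Rgo_N$. Moreover, $V_B\le B\Rinf$ for all $B\ge1$, and $V_B\ge(B-K)\Rinf$ for all $B>K$.
\end{lem}

The last inequality uses the idea behind DOT of storing observations before using them. The advantage of the block game is that a strategy of the adversary consists of finitely many distributions, one for each sequence of arms. We can therefore take limits of such strategies.

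\subsection{Matching algorithm}

We cannot give empirical distributions directly to an optimal strategy. Their divergence from a continuous distribution is infinite, so the guarantee of the game would be vacuous. Algorithm~\ref{alg_block} first applies a \emph{quantizer}, that is, a Borel map $\phi:\Real\to\Real$ with finite range. We write $\phi P$ for the image of $P$ under $\phi$, and extend this notation to instances and to sets of instances.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a strategy for the game with $B$ blocks, and a quantizer $\phi$.}
Set $n=\lfloor T/B\rfloor$.\;
\For{$b=1,\dots,B$}{
Draw $n$ times the arm $i_b$ that the strategy names after $Q_1,\dots,Q_{b-1}$.\;
Apply $\phi$ to these rewards, and let $Q_b$ be the resulting empirical distribution.\;}
Ignore any remaining rounds and return the recommendation of the strategy.
\caption{Quantized block play}\label{alg_block}
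\end{algorithm}

Quantization decreases divergences, so the strategy must be chosen for the quantized model, and we must control the loss at all instances at once. A \emph{requirement} is a triple $(C,j,c)$ with $C\subset\EQ^K$, $j\in[K]$ and $c\in\Real$. A strategy \emph{meets} it if every play that ends with recommendation $j$ satisfies
\[
\sum_{b=1}^BD(Q_b\Vert P_{i_b})\ge c\qquad\text{for all }\bP\in C .
\]
Call $C\subset\EP^K$ \emph{small} if it is compact in the Wasserstein distance $W_1$ or totally bounded in total variation. Distances between instances are sums over arms.

\begin{lem}[Quantization]\label{lem_quant}
Fix $B$, and suppose that one strategy meets the requirements $(C_l,j_l,c_l)$, $l\le m$, where each $C_l$ is small. Then for every $\eta>0$ there are a quantizer $\phi$ and one strategy that meets the requirements $(\phi C_l,j_l,c_l-\eta)$, $l\le m$.
\end{lem}

The lemma assumes no continuity of the divergence, no bound on likelihood ratios and no common support.

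\subsection{Optimality}

We call $H$ \emph{tame} if, for every $h\in(0,\infty)$, the set $\{\bP:H(\bP)<h\}$ is a countable union of small sets.

\begin{thm}[Optimality in general models]\label{thm_main}
Let $\EP$ be any class of distributions with finite means, and let $H$ be tame. The inputs of Algorithm~\ref{alg_block} can be chosen, as functions of $T$, so that
\[
R(\{\pi_T\})=R^*=\Rinf .
\]
This includes the case $\Rinf=\infty$.
\end{thm}

\begin{cor}\label{cor_examples}
Theorem~\ref{thm_main} applies in each of the following cases.
\begin{enumerate}
\item[(a)] $H$ is arbitrary, and $\EP$ is a countable union of sets that are totally bounded in total variation. Examples are exponential families of any finite dimension with parameters in the interior of the natural parameter space, all integer-valued distributions with finite means, and all H\"older densities on $[0,1]$.
\item[(b)] $\EP$ is a countable union of $W_1$-compact sets, and $H$ is a pointwise limit of $W_1$-continuous functions. Every upper or lower semicontinuous $H$ is such a limit. Examples of $\EP$ are all distributions on a compact set, all $\sigma$-sub-Gaussian distributions, and $\{P:\Ex_P|X|^p\le M\}$ with $p>1$.
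\end{enumerate}
\end{cor}

Case (a) contains the two models of \citet{KTH}, as well as Gaussian arms with unknown variances. In both cases $H$ may depend on the entire distributions, and not only on their means.

We next determine what happens without tameness. For a probability measure $\nu$ on $[0,1]$, let $\mathcal L_\nu$ be the class of distributions with a density in $L^2(\nu)$. Its subclasses are covered by setting $H=\infty$ outside them.

\begin{thm}[Arbitrary complexity measures]\label{thm_arbitrary}\leavevmode
\begin{enumerate}
\item[(a)] For $\EP=\mathcal L_\nu$ and every $H$,
\[
R^*(H)=\sup\{\Rinf(G):\ G\le H,\ G\text{ is tame}\}.
\]
\item[(b)] For $K=2$ there is an $H$ with $\Rinf\ge1$ and $R^*=0$. It is finite only at instances whose arms have Lebesgue densities on $[0,1]$ bounded by $2$.
\end{enumerate}
\end{thm}

\begin{remark}[The first open question]
The extension asked about by \citet{KTH} holds for regular exponential families with no condition on $H$. For all distributions on $[0,1]$, it holds for semicontinuous $H$ and is false for general $H$.
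\end{remark}

\section{Uniform rates}

In this section the arms are Bernoulli, or Gaussian with unit variance, and $H>0$. No quantizer is needed. We run Algorithm~\ref{alg_block} with $Q_b$ equal to the Bernoulli or Gaussian distribution whose mean is the sample mean of block $b$. The strategy is optimal for the game with replies restricted to that family.

\subsection{Finite-time bound}

\begin{thm}[A prefactor independent of the budget]\label{thm_finite}
Assume $\Rinf<\infty$. Let $\eps\in(0,1/3)$, $B=\lceil K/\eps\rceil$ and $T\ge B/\eps$. Then, for every $\bP$,
\[
\PoE_T(\bP)\le\Bigl(\frac2\eps\Bigr)^{B}\exp\Bigl(-(1-3\eps)\frac{T\Rinf}{H(\bP)}\Bigr).
\]
\end{thm}

\begin{cor}\label{cor_uniform}
If $\Rinf<\infty$ and $h_T=o(T)$, some sequence of algorithms satisfies
\[
\liminf_{T\to\infty}\ \inf_{\bP:H(\bP)\le h_T}\frac{H(\bP)}T\log\frac1{\PoE_T(\bP)}\ge\Rinf .
\]
\end{cor}

Theorem~5 of \citet{KTH} yields this conclusion for $h_T=o(T/\log T)$.

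\subsection{The price of uniformity}

Corollary~\ref{cor_uniform} leaves out instances with $H(\bP)$ of order $T$. These form a real obstruction, already for the gap-based measure that underlies the indifference-zone formulation of \citet{Bechhofer}.

\begin{thm}[The limit and the infimum cannot be exchanged]\label{thm_gap}
Consider Gaussian arms with arbitrary real means. Let $H(\bP)=\Delta(\bP)^{-2}$, where $\Delta(\bP)$ is the difference between the two largest means. Then
\[
\limsup_{K\to\infty}K\Runif<\frac12\le\liminf_{K\to\infty}K\Rinf .
\]
\end{thm}

The proof shows that being nearly optimal at two different gaps forces both the number of draws and the reward sum of a typical arm to be almost deterministic. This contradicts the central limit theorem. For other complexity measures the loss grows with $K$.

\begin{thm}[Worst-case ratio]\label{thm_price}
Consider Gaussian arms with arbitrary real means.
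\begin{enumerate}
\item[(a)] Every $H$ with $\Rinf<\infty$ satisfies $\Runif\ge\Rinf/(128K^2)$.
\item[(b)] There is a constant $c>0$ such that, for all large $K$, some $H$ has $1/40\le\Rinf\le2$ and the following property. For every $T\ge K$ and every algorithm, some instance has
\[
T\Rinf/H(\bP)\ge cK\qquad\text{and}\qquad\PoE_T(\bP)\ge1-6/K .
\]
In particular, $\Runif\le12\Rinf/(cK^2)$.
\end{enumerate}
\end{thm}

\begin{remark}[Optimality of the prefactor]
By part (b), for fixed $\eps$, any bound of the form in Theorem~\ref{thm_finite} that holds for all $H$ with Gaussian arms needs a prefactor $e^{\Omega(K)}$.
\end{remark}

\section{Conclusion}

We extended the characterization of the minimax rate to all tame problems and described how it changes without tameness. We also separated the uniform rate from the pointwise rate and found the order of their largest ratio. Several questions remain.
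\begin{itemize}
\item Computation: like DOT, our algorithm needs the solution of a game, and we do not claim that it is practical.
\item Speed of convergence: Lemma~\ref{lem_quant} is proved by compactness and gives no explicit size for the quantizer.
\item Particular measures: we do not know whether $\Runif=\Rinf$ when $K\ge3$ and $H$ is the sum of the inverse squared gaps.
\end{itemize}

\appendix

\section{Notation table}

\begin{center}
\begin{tabular}{ll}
symbol & meaning\\ \hline
$\EP$, $\EQ$ & reward model; all distributions on $\Real$\\
$e(\bP)$ & error exponent of a sequence of algorithms at $\bP$\\
$R^*$, $\Runif$ & suprema of the rates \eqref{eq_rate} and \eqref{eq_urate}\\
$\Rgo_N$, $\Rinf$ & value for $N$-batch oracles; its limit\\
$V_B$ & value of the game with $B$ blocks\\
$i_b$, $Q_b$ & arm and reply in block $b$\\
$\phi P$ & image of $P$ under the quantizer $\phi$
\end{tabular}
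\end{center}

\section{Proofs}\label{sec_proofs}

We use three standard facts \citep{DE,CT}.
\begin{enumerate}
\item[(F1)] $D(Q\Vert P)$ is jointly convex, and jointly lower semicontinuous under weak convergence.
\item[(F2)] For every event $A$, $Q(A)\log(1/P(A))\le D(Q\Vert P)+\log2$. Hence, if $\{P^k\}$ is tight and $D(Q^k\Vert P^k)$ is bounded, then $\{Q^k\}$ is tight.
\item[(F3)] On an alphabet of size $s$, a sample of size $n$ has at most $(n+1)^s$ possible empirical distributions. Under $P$, the empirical distribution equals $Q$ with probability at most $e^{-nD(Q\Vert P)}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm_lower}}

Fix $\{\pi_T\}$. Split the rounds into $N$ consecutive batches whose sizes differ by at most one, and let $\hat\br_a$ be the proportions of draws in batch $a$. Given $\bQ_1,\dots,\bQ_N$, let $\mathbb Q$ be the law under which arm $i$ has distribution $Q_{a,i}$ during batch $a$.

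We attach two objects to each prefix $(\bQ_1,\dots,\bQ_a)$, by recursion on $a$. The first is an infinite set of budgets, contained in the set for the preceding prefix, along which the $\mathbb Q$-law of $(\hat\br_1,\dots,\hat\br_a)$ converges weakly. The second is a vector $\br_a$ such that $(\br_1,\dots,\br_a)$ lies in the support of the limit. This is possible because the law of the first $a-1$ coordinates does not depend on $\bQ_a$, and because on a compact product space the support of a marginal is the projection of the support. At $a=N$ we include $J(T)$ as a further coordinate, which defines $J$. The result is an $N$-batch oracle.

Take $\bP$ with $J\notin\Ist(\bP)$ and all $D(Q_{a,i}\Vert P_i)$ finite, and put $d=N^{-1}\sum_{a,i}r_{a,i}D(Q_{a,i}\Vert P_i)$. Let $L_T$ be the log-likelihood ratio of the history under $\mathbb Q$ against $\Prob_{\bP}$. Partial sums $S_t$ of centered, integrable i.i.d.\ variables satisfy $\max_{t\le T}|S_t|/T\to0$ almost surely. Therefore
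\[
\frac{L_T}T-\frac1N\sum_{a,i}\hat r_{a,i}D(Q_{a,i}\Vert P_i)\to0\quad\text{in $\mathbb Q$-probability.}
\]
Every open neighborhood of $(\br_1,\dots,\br_N,J)$ has probability bounded away from zero for all large budgets in the chosen set. So does the event $A=\{J(T)=J,\ L_T\le T(d+\eta)\}$, for each $\eta>0$. Since $\PoE_T(\bP)\ge e^{-T(d+\eta)}\mathbb Q(A)$, we get $e(\bP)\le d$.

Finally, replace each $r_{a,i}$ by $(1-\gamma)r_{a,i}+\gamma/K$. The normalized sum of divergences is now at least $(1-\gamma)e(\bP)$ whenever $J\notin\Ist(\bP)$, also when some divergence is infinite. Thus $\Rgo_N\ge(1-\gamma)R(\{\pi_T\})$ for every $\gamma\in(0,1)$. \qed

\subsection{Proof of Lemma~\ref{lem_value}}

It suffices to show that $V_B\le B\inf_N\Rgo_N$ for all $B$, and that $V_B\ge(B-K)\limsup_N\Rgo_N$ for $B>K$. Dividing by $B$ and letting $B\to\infty$ then gives the claim about the limit.

\paragraph{Upper bound.} Fix $N$ and an optimal strategy for the block game. Divide $(0,1]$ into $N$ equal batches, and also into $B$ equal blocks. Given $\bQ_1,\dots,\bQ_N$, let $\bQ(t)=\bQ_a$ for $t$ in batch $a$. When the strategy names $i_b$, reply with the mixture $Q_b=B\int_{\text{block }b}Q_{i_b}(t)\,dt$. Let $r_{a,i}$ be the fraction of batch $a$ covered by blocks with $i_b=i$. It depends only on $\bQ_1,\dots,\bQ_a$. By convexity,
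\[
\frac1N\sum_{a,i}r_{a,i}D(Q_{a,i}\Vert P_i)\ge\frac1B\sum_bD(Q_b\Vert P_{i_b}).
\]
Using the recommendation of the strategy, we obtain $\Rgo_N\ge V_B/B$.

\paragraph{Lower bound.} Take any $N$ with $h=(B-K)/N\le1/K$ and any $N$-batch oracle. For each arm keep a finite measure $\sigma_i$, initially zero, with mass $|\sigma_i|$. For $a=1,\dots,N$, do the following.
\begin{enumerate}
\item For each $i$ with $|\sigma_i|<h$, name arm $i$ for one block and add the reply to $\sigma_i$.
\item Give $Q'_{a,i}=\sigma_i/|\sigma_i|$, $i\in[K]$, to the oracle and receive $\br_a$.
\item Subtract $hr_{a,i}Q'_{a,i}$ from each $\sigma_i$.
\end{enumerate}
Each mass stays in $[0,1+h)$. The number of blocks used is the mass subtracted plus the mass left over, so it is less than $Nh+K(1+h)\le B+1$. Play any unused blocks arbitrarily, and recommend as the oracle does.

Fix $\bP$ for which all $D(Q_b\Vert P_{i_b})$ are finite, and consider the nonnegative quantity $\sum_i|\sigma_i|D(\sigma_i/|\sigma_i|\,\Vert P_i)$, which starts at zero. By convexity, adding $Q_b$ raises it by at most $D(Q_b\Vert P_{i_b})$. Step~3 lowers it by exactly $h\sum_ir_{a,i}D(Q'_{a,i}\Vert P_i)$. Hence
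\[
\sum_bD(Q_b\Vert P_{i_b})\ge\frac{B-K}N\sum_{a,i}r_{a,i}D(Q'_{a,i}\Vert P_i).
\]
This also holds if the left side is infinite. Thus $V_B\ge(B-K)\Rgo_N$ for all large $N$. \qed

\subsection{Additional lemma}

A small change of $P$ in total variation can make $D(Q\Vert P)$ infinite. The next lemma repairs this with a single change of $Q$ that works for finitely many $P$ at once.

\begin{lem}\label{lem_repair}
Let $D(Q\Vert P_a)<\infty$ for $a=1,\dots,m$, and let $P_a^k\to P_a$ in total variation as $k\to\infty$. Then there are $\tilde Q^k\in\EQ$ with $\limsup_kD(\tilde Q^k\Vert P^k_a)\le D(Q\Vert P_a)$ for every $a$.
\end{lem}

\begin{proof}
Let $f_a^k$ be the density, with respect to $P_a$, of the absolutely continuous part of $P_a^k$. Then $f_a^k\to1$ in $L^1(P_a)$. Since $Q\ll P_a$, also $f_a^k\to1$ in $Q$-probability. Choose $\gamma_k\downarrow0$ slowly enough that $G_k=\{\min_af_a^k\ge e^{-\gamma_k}\}$ has $Q(G_k)\to1$. For large $k$ put $\tilde Q^k=Q(\cdot\mid G_k)$. On $G_k$ we have $P_a^k\ge e^{-\gamma_k}P_a$, so
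\[
D(\tilde Q^k\Vert P_a^k)\le\gamma_k+D(\tilde Q^k\Vert P_a)
=\gamma_k-\log Q(G_k)+\frac1{Q(G_k)}\int_{G_k}\log\frac{dQ}{dP_a}\,dQ .
\]
The integrand is $Q$-integrable, so the right side tends to $D(Q\Vert P_a)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_quant}}

Call a pair $(v,j)\in[K]^B\times[K]$ a \emph{leaf}. A \emph{refutation} of a list of requirements assigns a distribution $Q_w$ to each nonempty word $w$ over $[K]$ of length at most $B$. It also assigns to each leaf $(v,j)$ a requirement $(C,j,c)$ of the list and a \emph{witness} $\bP\in C$ such that
\[
\sum_{b=1}^BD(Q_{v_1\dots v_b}\Vert P_{v_b})<c .
\]
By backward induction, a list is met by some strategy if and only if it has no refutation.

Let $\phi_k$ clip its argument to $[-k,k]$ and round it down to a multiple of $1/k$. Suppose that the conclusion fails for every $\phi_k$. For each $k$ we then have distributions $Q_w^k$ and, for each leaf $\ell=(v,j)$, an index $l$ with $j_l=j$ and an instance $\bP^{k,\ell}\in C_l$ such that
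\begin{equation}\label{eq_refute}
\sum_bD\bigl(Q^k_{v_1\dots v_b}\big\Vert\phi_kP^{k,\ell}_{v_b}\bigr)<c_l-\eta .
\end{equation}

There are finitely many leaves and indices. After passing to a subsequence, $l=l(\ell)$ does not depend on $k$, and $\bP^{k,\ell}$ converges to some $\bP^\ell$. If $C_l$ is $W_1$-compact, the convergence is in $W_1$ and $\bP^\ell\in C_l$. Otherwise it is in total variation, and $\bP^\ell\in\EQ^K$ may lie outside $C_l$.

In both cases $\phi_kP_i^{k,\ell}\to P_i^\ell$ weakly, because $\phi_k$ tends to the identity uniformly on compact sets. By \eqref{eq_refute} and (F2), each sequence $(Q_w^k)_k$ is tight. Along a further subsequence, $Q_w^k\to Q_w$ weakly for all $w$. Now (F1) gives, at each leaf,
\begin{equation}\label{eq_limit}
\sum_bD\bigl(Q_{v_1\dots v_b}\big\Vert P^\ell_{v_b}\bigr)\le c_l-\eta .
\end{equation}

It remains to move the witnesses back into the sets $C_l$. Put $\tilde\bP^{k,\ell}=\bP^\ell$ in the compact case and $\tilde\bP^{k,\ell}=\bP^{k,\ell}$ otherwise. These instances belong to $C_l$ and tend to $\bP^\ell$ in total variation. For each word $w$, with last letter $i$, apply Lemma~\ref{lem_repair} to $Q_w$ and to the sequences $\tilde P_i^{k,\ell}\to P_i^\ell$, where $\ell$ ranges over the leaves whose word begins with $w$. The divergences involved are finite by \eqref{eq_limit}. We obtain $\tilde Q_w^k$ such that, for large $k$ and at every leaf,
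\[
\sum_bD\bigl(\tilde Q^k_{v_1\dots v_b}\big\Vert\tilde P^{k,\ell}_{v_b}\bigr)<c_l .
\]
This is a refutation of the original list, contrary to the assumption. \qed

\subsection{Proofs of Theorem~\ref{thm_main} and Corollary~\ref{cor_examples}}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
For $j\in[K]$ and rational $h>0$, the set
\[
A_{j,h}=\{\bP:H(\bP)<h,\ j\notin\Ist(\bP)\}
\]
is a countable union of small sets. To see this, intersect the small sets that make up $\{H<h\}$ with the $W_1$-closed sets $\{\max_i\mu_i-\mu_j\ge1/k\}$, $k\ge1$. Enumerate all the pieces, for all $j$ and $h$, as $C_l\subset A_{j_l,h_l}$, $l=1,2,\dots$.

Fix $m\ge2$, and set
\[
B=Km,\qquad\rho_m=\min\{\Rinf,m\},\qquad c_l=(B-K)\rho_m/h_l .
\]
By Lemma~\ref{lem_value}, an optimal strategy meets $(C_l,j_l,c_l)$ for all $l\le m$. Apply Lemma~\ref{lem_quant} with $\eta=1$, and run Algorithm~\ref{alg_block} with the resulting strategy and quantizer. Let $s$ be the size of the range of $\phi$.

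Apply (F3) to each block conditionally on the earlier ones. There are at most $(n+1)^{Bs}$ possible sequences of replies, and each has probability at most $\exp(-n\sum_bD(Q_b\Vert\phi P_{i_b}))$. Therefore
\[
\Prob_{\bP}[J(T)=j_l]\le(n+1)^{Bs}e^{-n(c_l-1)}\qquad(l\le m,\ \bP\in C_l).
\]
Since $1/B\le1/(2m)$, there is $T_m$ such that for all $T\ge T_m$, $l\le m$ and $\bP\in C_l$,
\begin{equation}\label{eq_stage}
\frac1T\log\frac1{\Prob_{\bP}[J(T)=j_l]}\ge\Bigl(1-\frac1m\Bigr)\frac{\rho_m}{h_l}-\frac1m .
\end{equation}
Take the $T_m$ strictly increasing, and let $\pi_T$ be the $m$-th algorithm for $T_m\le T<T_{m+1}$.

Fix $\bP$ with $H(\bP)<\infty$, a rational $h>H(\bP)$, and an arm $j\notin\Ist(\bP)$. Some fixed $l$ has $\bP\in C_l$ and $(j_l,h_l)=(j,h)$, so \eqref{eq_stage} applies for all large $m$. Summing the probabilities over the finitely many wrong arms gives $e(\bP)\ge\Rinf/h$. Letting $h\downarrow H(\bP)$ gives $H(\bP)e(\bP)\ge\Rinf$. Thus $R(\{\pi_T\})\ge\Rinf$. Theorem~\ref{thm_lower} gives $R^*\le\Rinf$.
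\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_examples}]
(a) Subsets of finite products of totally bounded sets are totally bounded, so every $H$ is tame. In an exponential family, Scheff\'e's lemma shows that the distribution is continuous in total variation on the interior of the parameter space, and this interior is a countable union of compact sets. The integer-valued distributions with $\Ex|X|\le M$ are totally bounded by Markov's inequality. The densities on $[0,1]$ with H\"older exponent $1/M$ and constant $M$ are totally bounded by the Arzel\`a--Ascoli theorem.

(b) If $H=\lim_kH_k$ with each $H_k$ continuous, then
\[
\{H<h\}=\bigcup_{M\ge1}\bigcap_{k\ge M}\{H_k\le h-1/M\}.
\]
This is a countable union of closed subsets of $\EP^K$, and hence of compact sets. Each listed model is $W_1$-closed, and is covered by the $W_1$-compact sets $\{\Ex|X|^p\le M\}$, $M\ge1$, for some $p>1$.
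\end{proof}

\subsection{Proof of Theorem~\ref{thm_arbitrary}}

Let $X_M$ be the set of $K$-tuples of probability densities with $L^2(\nu)$-norms at most $M$. It is compact and metrizable in the weak topology of $L^2(\nu)^K$. For any algorithm, $T$ and $j$,
\[
\Prob_{(f_1,\dots,f_K)}[J(T)=j]=\sum_{v\in[K]^T}\int g_v(x)\prod_{t=1}^Tf_{v_t}(x_t)\,\nu^{\otimes T}(dx),
\]
where $g_v$ takes values in $[0,1]$ and does not depend on the densities. Tensor products of bounded, weakly convergent sequences converge weakly, as one checks on product test functions. Hence this probability is continuous on $X_M$.

\paragraph{Part (a).} If $G\le H$ is tame, then $R^*(H)\ge R^*(G)=\Rinf(G)$ by Theorem~\ref{thm_main}.

Conversely, let $\{\pi_T\}$ have rate at least $R\in(0,\infty)$ for $H$, and define $G=R/e$ from its exponent function $e$. Then $G\le H$. The same sequence has rate at least $R$ for $G$, so $\Rinf(G)\ge R$ by Theorem~\ref{thm_lower}. It remains to show that $G$ is tame.

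Fix $h$. For a nonempty $I\subset[K]$, an integer $M\ge1$ and a rational $a>R/h$, consider the instances in $X_M$ with the following two properties.
\begin{itemize}
\item The arms in $I$ have a common mean, and all other means are smaller by at least $1/M$.
\item $\Prob_{\bP}[J(T)\notin I]\le e^{-aT}$ for every $T\ge M$.
\end{itemize}
These instances form a closed subset of $X_M$. It is $W_1$-compact, since on $[0,1]$ weak convergence of densities implies convergence in $W_1$. The union of these countably many sets is $\{e>R/h\}=\{G<h\}$.

\paragraph{Part (b).} Let $\nu$ be Lebesgue measure. Let $X$ be the weakly compact set of densities with $0\le f\le2$ and $f(x)=f(1-x)$. They all have mean $1/2$. Write $m(f)$ for the essential infimum of $f$, and put
\[
U=\{f\in X:f\in\{0,2\}\text{ a.e.}\},\qquad U'=\{f\in X:m(f)>0\}.
\]
The set $U'$ is dense in $X$, by mixing with the uniform density. The set $U$ is also dense: divide $[0,1]$ into $2k$ equal cells, and move the mass of each cell to a centered subinterval on which the density is $2$. Moreover, $U=\bigcap_k\{f\in X:\|f\|_2^2>2-1/k\}$ is a $G_\delta$ set, because the norm is weakly lower semicontinuous.

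Let $g_\gamma(x)=1+\gamma(2x-1)$, which has mean $1/2+\gamma/6$. For $\gamma\in(0,1/2]$ define
\[
H(f,g_{-\gamma})=1\quad(f\in U),\qquad H(f,g_\gamma)=2/m(f)\quad(f\in U'),
\]
and put $H=\infty$ elsewhere. Arm~1 is best in the first family and arm~2 in the second.

In the game with one block, name arm~1. Recommend arm~1 exactly when the reply $Q$ is concentrated on some $A\subset[0,1]$ with $\nu(A)=1/2$. If arm~2 is recommended, then $D(Q\Vert f)=\infty$ for all $f\in U$. If arm~1 is recommended, then for $f\in U'$,
\[
D(Q\Vert f)\ge-\log\int_Af\,d\nu\ge-\log\bigl(1-m(f)/2\bigr)\ge m(f)/2 .
\]
Thus $\Rinf\ge V_1\ge1$.

Suppose that some sequence of algorithms has positive rate, and let $\psi_T(f)=\Prob_{(f,g_0)}[J(T)=1]$. The likelihood ratio of the history under $(f,g_0)$ against $(f,g_{\pm\gamma})$ is at most $(1-\gamma)^{-T}$. The guaranteed exponents do not depend on $\gamma$. Taking $\gamma$ small for each $f$, we find that $\psi_T\to1$ on $U$ and $\psi_T\to0$ on $U'$.

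The sets $F_M=\bigcap_{T\ge M}\{\psi_T\ge1/2\}$ are closed in $X$ and cover the dense $G_\delta$ set $U$. By Baire's theorem one of them has nonempty interior, and so contains a point of $U'$. This is a contradiction, and $R^*=0$. \qed

\subsection{Proofs of Theorem~\ref{thm_finite} and Corollary~\ref{cor_uniform}}

Restricting the replies cannot decrease the value of the game. The resulting algorithm is measurable. For Bernoulli arms there are finitely many histories. For Gaussian arms the values at all nodes are upper semicontinuous in the means of the earlier replies, since infima and finite maxima preserve this property. Choosing the smallest maximizing index is then a Borel rule.

Let $Y_b=nD(Q_b\Vert P_{i_b})$. Conditionally on the earlier blocks, Chernoff's bound on both sides of the mean gives $\Prob[Y_b\ge y]\le2e^{-y}$. Integrating this tail bound,
\[
\Ex\bigl[e^{(1-\eps)Y_b}\mid\text{earlier blocks}\bigr]\le1+2(1-\eps)/\eps\le2/\eps .
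\]
By Lemma~\ref{lem_value}, an error implies
\[
\sum_bY_b\ge\frac{n(B-K)\Rinf}{H(\bP)}\ge(1-\eps)^2\frac{T\Rinf}{H(\bP)},
\]
where we used $nB\ge T-B\ge(1-\eps)T$ and $K/B\le\eps$. Markov's inequality and $(1-\eps)^3\ge1-3\eps$ prove the theorem. For the corollary, choose $\eps_T\to0$ so slowly that $(1+h_T)\eps_T^{-2}=o(T)$. \qed

\subsection{Proof of Theorem~\ref{thm_gap}}

\paragraph{The pointwise rate.} A standard two-stage elimination suffices. Let $k=\lceil\sqrt K\rceil$ and $n=\lfloor T/(K+2k)\rfloor$. Draw each arm $n$ times and keep the $k$ arms with the largest sample means. Draw each of these $2n$ more times, and recommend the one with the largest mean on the new samples.

If the best arm is dropped, its sample mean is at most the average of the sample means of some $k$ other arms. For a fixed set of $k$ arms, the difference is Gaussian with mean at least $\Delta$ and variance $(1+1/k)/n$. Hence
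\[
\PoE_T(\bP)\le2^K\exp\Bigl(-\frac{nk\Delta^2}{2(k+1)}\Bigr)+k\exp\Bigl(-\frac{n\Delta^2}2\Bigr).
\]
Theorem~\ref{thm_lower} gives $K\Rinf\ge Kk/(2(k+1)(K+2k))$, which tends to $1/2$.

\paragraph{The uniform rate.} Suppose that $\limsup_KK\Runif\ge1/2$. Along a sequence $K\to\infty$, we can then choose numbers $\rho_K\to1/2$, budgets $T\ge K^2$ and algorithms such that, with $u=T/K$,
\begin{equation}\label{eq_assume}
\PoE_T(\bP)\le\exp\bigl(-\rho_Ku\Delta(\bP)^2\bigr)\quad\text{for all }\bP .
\end{equation}
Run the algorithm with all means equal to zero, and let $I$ be an independent, uniformly random arm. Let $u\tau$ be the number of draws of arm $I$, and let $\sqrt u\,S$ be the sum of its observed rewards. Wald's identities give $\Ex S=0$ and $\Ex S^2=\Ex\tau=1$. The event $A=\{J(T)\ne I\}$ has probability $1-1/K$. By the Cauchy--Schwarz inequality and $\tau\ge0$,
\begin{equation}\label{eq_moments}
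\Ex[S;A]=-\Ex[S;A^c]\ge-K^{-1/2},\qquad\Ex[\tau-1;A]\le1/K .
\end{equation}

For $a\in\{1,2\}$ put $Z_a=aS-a^2(\tau-1)/2$. Apply \eqref{eq_assume} to the instance in which arm $i$ has mean $a/\sqrt u$ and all other arms have mean zero. Changing measure and averaging over $i$ gives $\Ex[e^{aS-a^2\tau/2};A]\le e^{-\rho_Ka^2}$. Thus $\Ex[e^{Z_a};A]\le1+o(1)$. On the other hand, \eqref{eq_moments} gives $\Ex[1+Z_a;A]\ge1-o(1)$. Therefore
\[
\Ex\bigl[e^{Z_a}-1-Z_a;\,A\bigr]\to0 .
\]
The function $e^z-1-z$ is nonnegative, and it is bounded away from zero outside any neighborhood of $0$. As $\Prob[A]\to1$, both $Z_1$ and $Z_2$ tend to zero in probability. Since $\tau-1=2Z_1-Z_2$, it follows that $\tau\to1$ and $S\to0$ in probability.

Generate the rewards $X_1,X_2,\dots$ of arm $I$ in advance; they are i.i.d.\ standard normal. Since $\tau\to1$ in probability and $u\to\infty$, Kolmogorov's maximal inequality shows that $S-u^{-1/2}\sum_{t\le u}X_t\to0$ in probability, as in Anscombe's theorem. Hence $S$ converges in law to a standard normal variable. This contradicts $S\to0$. \qed

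\subsection{Proof of Theorem~\ref{thm_price}}

We identify instances with their vectors of means.

\paragraph{Part (a).} We may assume $\Rinf>0$. Let $T\ge12K$ and $n=\lfloor T/(3K)\rfloor\ge T/(4K)$. Take the optimal strategy with $B=2K$ blocks, whose value is at least $K\Rinf$. For $\bm\mu\in\Real^K$, let $j(\bm\mu)$ be its recommendation when each block on arm $i$ is answered by $\mathcal N(\mu_i,1)$. The algorithm has three steps.
\begin{enumerate}
\item Run the strategy with blocks of $n$ draws, and call its recommendation $J_1$.
\item Draw each arm $n$ more times, obtaining sample means $\hat{\bm\mu}$. Choose $J_2$ uniformly from the set of arms $\{j(\bm\mu):n\|\bm\mu-\hat{\bm\mu}\|_2^2<2K\}$.
\item Recommend $J_1$ or $J_2$, each with probability $1/2$.
\end{enumerate}
Step~2 is measurable, because each arm belongs to this set for an open set of values of $\hat{\bm\mu}$.

Fix $\bP$ with $H(\bP)<\infty$, and put $x=T\Rinf/H(\bP)$. We use $\Ex\exp(\chi^2_d/4)=2^{d/2}$. If $J_1$ is wrong, then the $\chi^2_{2K}$ variable $2n\sum_bD(Q_b\Vert P_{i_b})$ is at least $x/2$. Hence
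\begin{equation}\label{eq_J1}
\Prob[J_1\notin\Ist(\bP)]\le2^Ke^{-x/8}\le e^{-x/16}\qquad\text{if }x\ge16K .
\end{equation}
The play that defines $j(\bm\mu)$ has total divergence at most $K\|\bm\mu-\bP\|_2^2$. So $j(\bm\mu)\notin\Ist(\bP)$ implies $n\|\bm\mu-\bP\|_2^2\ge x/(4K)$. In particular, $j(\bP)\in\Ist(\bP)$.

Let $Z=n\|\hat{\bm\mu}-\bP\|_2^2\sim\chi^2_K$. Since $\Prob[Z<2K]\ge1/2$, the arm $J_2$ is correct with probability at least $1/(2K)$. If $J_2$ is wrong, then $x/(4K)\le4K+2Z$. Hence
\begin{equation}\label{eq_J2}
\Prob[J_2\notin\Ist(\bP)]\le2^{K/2}e^{K/2-x/(32K)}\le e^{-x/(64K)}\qquad\text{if }x\ge64K^2 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $x\le16K$, then $\PoE_T\le1-1/(4K)$, so $\log(1/\PoE_T)\ge1/(4K)\ge x/(64K^2)$.
\item If $16K\le x\le64K^2$, then \eqref{eq_J1} gives $\PoE_T\le(1+e^{-2})/2$, so $\log(1/\PoE_T)\ge1/2\ge x/(128K^2)$.
\item If $x\ge64K^2$, then \eqref{eq_J1} and \eqref{eq_J2} give $\log(1/\PoE_T)\ge x/(64K)$.
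\end{itemize}
In every case $\log(1/\PoE_T)\ge x/(128K^2)$, which proves (a).

\paragraph{Part (b): the instances.} Let $m=\lfloor K/2\rfloor$, $k=K-m$ and $d=\lfloor m/10\rfloor$. A Hamming ball of radius $d$ in $\mathbb F_2^m$ has size $v\le2^{0.47m}$. Take a maximal subspace with no nonzero word of weight at most $d$, and let $C$ be its dual. By maximality, every vector is within distance $d$ of that subspace, so $|C|\le v$. By duality, any $d$ coordinates of a uniform element of a coset of $C$ are independent fair bits.

At most $v^2\le2^{0.94m}$ vectors are within distance $d$ of a given coset. For large $K$ we can therefore choose greedily cosets $C_1,\dots,C_k$ at pairwise distance greater than $d$.

Use $m$ \emph{code arms} and $k$ \emph{candidates}. For $j\in[k]$, $y\in C_j$ and $\theta,\gamma>0$, give code arm $i$ the mean $(-1)^{y_i}\theta$. Give candidate $j$ the mean $2\theta+\gamma$, and all other candidates the mean $2\theta$. Set $H=\theta^{-2}$ at these instances and $H=\infty$ elsewhere.

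\paragraph{Part (b): the pointwise rate.} Draw each code arm $\lfloor T/m\rfloor$ times and estimate $y$ from the signs of the sample means. Recommend the candidate whose coset is nearest to this estimate. An error needs at least $(d+1)/2\ge m/20$ wrong signs. Its probability is thus at most $2^m\exp(-\lfloor T/m\rfloor m\theta^2/40)$, and Theorem~\ref{thm_lower} gives $\Rinf\ge1/40$.

For the upper bound, take two instances with $\theta=\gamma=1$ and different $j$, and let $\bQ_1$ be one of them. Any recommendation is wrong for one of the two, and all the divergences are at most $2$. Hence $\Rinf\le\Rgo_1\le2$.

\paragraph{Part (b): a fixed budget.} Fix $T\ge K$ and an algorithm. Let $n=\lceil2T/d\rceil\le3T/d$ and $\theta=1/(100\sqrt n)$. For the moment let $\gamma=0$.

By Pinsker's inequality, the two possible laws of the first $n$ rewards of a code arm are at total variation distance $p\le\theta\sqrt n=1/100$. They can be written as $(1-p)M+pM_{y_i}$, where $M$ does not depend on $y_i$. We can therefore simulate the algorithm while reading few coordinates of $y$, as follows.

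For each code arm, toss a coin with success probability $p$, and abort if more than $d/2$ coins succeed. On a success, read $y_i$ and generate the first $n$ rewards from $M_{y_i}$; otherwise generate them from $M$. Also read $y_i$ if arm $i$ is drawn for the $(n+1)$-th time, which happens for at most $T/n\le d/2$ arms. The rewards of the candidates do not depend on $(j,y)$. By Hoeffding's inequality, the simulation aborts with probability $e^{-\Omega(m)}\le1/k$ for large $K$.

The simulation reads at most $d$ coordinates. When $y$ is uniform on $C_j$, the law of its output is thus the same for every $j$. Some candidate $j$ is output with probability at most $1/k$. For this $j$ and some $y\in C_j$, the algorithm recommends candidate $j$ with probability at most $2/k$. By continuity in $\gamma$, this probability is at most $3/k\le6/K$ for some $\gamma>0$. At that instance,
\[
\PoE_T(\bP)\ge1-\frac6K,\qquad
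\frac{T\Rinf}{H(\bP)}\ge\frac{T}{40\cdot10^4\,n}\ge\frac{d}{1.2\cdot10^6}\ge cK
\]
for a universal $c>0$. The bound on $\Runif$ follows from $-\log(1-6/K)\le12/K$, which holds for $K\ge12$. \qed

\end{document}
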